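\documentclass[11pt,a4paper,oneside]{amsart}

\usepackage{amsmath,amsthm,amssymb,mathtools,a4wide}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue,citecolor=blue]{hyperref}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\RdT}{{\R^{d+1}_{0,T}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\title[Stopper vs.\ singular controller games by backward induction]{Stopper vs.\ singular controller games with closed-loop stopping: a proof by backward induction}
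\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short probabilistic proof of the theorem of Bovo, De Angelis and Palczewski on finite-horizon zero-sum games between a stopper and a singular controller of a possibly degenerate diffusion. The diffusion has Lipschitz coefficients and the payoffs are continuous, non-negative and of strictly sublinear growth. The unit cost of control is a positive, continuous, non-increasing function of time which bounds the spatial Lipschitz constant of the stopping payoff. When the stopper may react to the observed state, the game has a continuous value, and it is optimal to stop once the state or its left limit reaches the set where the value equals the stopping payoff. The proof compares the game with a backward recursion on a time grid, through an $L^1$-estimate over one step. It uses no partial differential equations, and it removes the differentiability and structural conditions previously imposed on the coefficients. An example shows that the stopper must be allowed to react: if the stopping time is fixed independently of the control, as in a literal reading of the original statement, a value need not exist.
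\end{abstract}

\maketitle

\section{Introduction}

This paper concerns a zero-sum game played on a diffusion in $\R^d$ up to a finite horizon. A controller displaces the diffusion by a process of bounded variation and pays $f$ per unit of displacement. A stopper ends the game and collects that cost, together with a running payoff $h$ and a stopping payoff $g$. No ellipticity is required of the diffusion matrix, which may even vanish.

Bovo, De Angelis and Palczewski \cite[Thm.\ 2.3]{BDPdeg} obtain a continuous value $v$ for this game and an optimal stopping rule $\theta_*$. Their proof rests on the solution of the non-degenerate game with smooth data by Bovo, De Angelis and Issoglio \cite{BDI}, which requires penalised partial differential equations (PDEs) and a priori bounds in Sobolev spaces. They reach the degenerate case by adding a small independent noise. They then reach continuous data by mollification, cut-off and truncation, as in \cite{BDPcon}. Optimality of the stopping rule has to be carried through each of these limits.

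We give a direct proof (Theorem \ref{thm:main}). The hypotheses on $f,g,h$ are those of \cite{BDPdeg}: all three are continuous, $f$ is positive and non-increasing in time, $g$ and $h$ are non-negative with strictly sublinear growth, and $g(t,\cdot)$ is $f(t)$-Lipschitz. The drift and the diffusion coefficient need only be Lipschitz, which is less than \cite{BDPdeg} requires.

One point in the original statement needs a correction. The rule $\theta_*$ depends on the control through the state, whereas the lower value in \cite{BDPdeg} is written as a supremum over stopping times that are fixed before the control is chosen. If that formula is read literally, the upper and lower values can differ (Proposition \ref{prop:example}). We therefore let the supremum run over closed-loop rules such as $\theta_*$, in agreement with the way the stopper is described in \cite[Rem.\ 3.4]{BDI} and \cite[Rem.\ 2.5]{BDPcon}. The upper value is unaffected, and all other assertions of \cite[Thm.\ 2.3]{BDPdeg} are proved for it as they stand.

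Our method is to let both players act only at multiples of a step $\delta$. Backward induction defines a continuous function $u^\delta$ which is $f(t)$-Lipschitz in space by construction. The main observation is that, during one step, an arbitrary control moves the state away from the uncontrolled path by at most the amount of control spent, plus a remainder whose mean is of order $\sqrt\delta$ times the mean of that amount. The effect of the first part on $u^\delta$ is covered by the cost of control. The means of the remainders add up to order $\sqrt\delta$, however many steps there are. Thus $u^\delta$ can be tested directly along the original controlled process, and the theorem follows from discrete-time martingale arguments. Beyond those, we use only basic properties of Lipschitz stochastic differential equations (SDEs) and the Burkholder--Davis--Gundy inequality.

Several ingredients have precedents. Time discretisation is classical for stochastic differential games (Fleming and Souganidis \cite{FS}) and for singular control (Kushner and Martins \cite{KM}), and Perninge \cite{Per23} uses it for games of impulse control and stopping. The closest scheme we know is that of Kharroubi, Lim and Warin \cite{KLW}, who enforce a gradient constraint by a face-lift at grid times. Their problem has no stopper, their diffusion is non-degenerate, and they prove convergence with viscosity solutions. Approaching a contact time by times of $\eps$-contact is a standard device of optimal stopping, used for games in \cite{KZ,Per26}. From \cite{BDPcon,BDPdeg} we take the rule $\theta_*$ and two elementary observations: the payoff at the horizon bounds the expected amount of control, and a jump of the control cannot lower the payoff of stopping at once.

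Games between a stopper and a singular controller were first solved in one dimension by Hernandez-Hernandez, Simon and Zervos \cite{HSZ}. Bovo and De Angelis \cite{BD} construct saddle points for a class of one-dimensional games with finite horizon. For classical controls, degenerate dynamics are treated by Bayraktar and Huang \cite{BH} with viscosity solutions and by Perninge \cite{Per26} with control randomisation. Both papers let the stopper use strategies, and neither covers singular controls. For games with two controllers, the failure of a value under open-loop play is known from an example of Buckdahn reported in \cite{PZ}.

Section \ref{sec:setting} describes the game and states the theorem. Section \ref{sec:grid} defines the recursion. Section \ref{sec:conv} proves its convergence and the optimality of $\theta_*$. Section \ref{sec:example} contains the counterexample and is not needed for the proof.

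\subsection{Notation}
We fix $d,d'\in\mathbb N$ and $T\in(0,\infty)$, and set $\RdT\coloneqq[0,T]\times\R^d$. The Euclidean norm of a vector or a matrix is $|\cdot|$, and $e_1$ is the first coordinate vector of $\R^d$. The letter $C$ stands for a positive constant that may change from line to line. It depends only on the data of the game, and never on the starting point, the players' choices or the parameters $\delta$ and $\eps$.

\section{Setting and Main Results}\label{sec:setting}

Let $(\Omega,\cF,\P)$ be a complete probability space with a filtration $\F=(\cF_s)_{s\in[0,T]}$ satisfying the usual conditions, and let $W$ be a $d'$-dimensional $\F$-Brownian motion. In the game starting at $(t,x)\in\RdT$, the variable $s\in[0,T-t]$ measures elapsed time. We write $\cT_t$ for the set of $\F$-stopping times with values in $[0,T-t]$. The set $\cA_t$ of \emph{admissible controls} consists of the pairs $(n,\nu)$ in which $n$ is progressively measurable with values in the unit sphere of $\R^d$, and $\nu$ is adapted, non-decreasing and right-continuous, with $\nu_{0-}=0$ and $\E[\nu_{T-t}^2]<\infty$. The state $X=X^{[n,\nu]}$ solves
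\begin{equation}\label{eq:SDE}
X_s=x+\int_0^s b(X_\lambda)\,\ud\lambda+\int_0^s\sigma(X_\lambda)\,\ud W_\lambda+\int_{[0,s]}n_\lambda\,\ud\nu_\lambda,\qquad X_{0-}=x.
\end{equation}
For a discount rate $r\ge0$, the stopper maximises and the controller minimises
\begin{equation*}
\cJ_{t,x}(n,\nu,\tau)=\E\Big[e^{-r\tau}g(t+\tau,X_\tau)+\int_0^\tau e^{-rs}h(t+s,X_s)\,\ud s+\int_{[0,\tau]}e^{-rs}f(t+s)\,\ud\nu_s\Big].
\end{equation*}

A (closed-loop) \emph{stopping rule} is a map $\vartheta:\cA_t\to\cT_t$ which sees the control only through the past of the state. Precisely, for any $s$ and any two controls, the events $\{\vartheta(n,\nu)\le s\}$ and $\{\vartheta(n',\nu')\le s\}$ agree a.s.\ on the event that $X^{[n,\nu]}=X^{[n',\nu']}$ on $[0,s]$. The set $\cR_{t,x}$ of stopping rules contains $\cT_t$, as the constant maps. The lower and upper values are
\begin{equation}\label{eq:values}
\begin{aligned}
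\underline v(t,x)&\coloneqq\sup_{\vartheta\in\cR_{t,x}}\ \inf_{(n,\nu)\in\cA_t}\cJ_{t,x}\big(n,\nu,\vartheta(n,\nu)\big),\\
\overline v(t,x)&\coloneqq\inf_{(n,\nu)\in\cA_t}\ \sup_{\tau\in\cT_t}\cJ_{t,x}(n,\nu,\tau).
\end{aligned}
\end{equation}
Since $\vartheta(n,\nu)\in\cT_t$, we have $\underline v\le\overline v$. When the two agree, we call $v\coloneqq\underline v=\overline v$ the \emph{value}.

\begin{assumption}[Controlled SDE]\label{ass:SDE}
The maps $b:\R^d\to\R^d$ and $\sigma:\R^d\to\R^{d\times d'}$ are Lipschitz. We fix $D_1>0$ such that, for all $x,y\in\R^d$,
\[
|b(x)-b(y)|+|\sigma(x)-\sigma(y)|\le D_1|x-y|,\qquad |b(x)|+|\sigma(x)|\le D_1(1+|x|).
\]
\end{assumption}

\begin{assumption}[Functions $f,g,h$]\label{ass:payoff}
The maps $f:[0,T]\to(0,\infty)$ and $g,h:\RdT\to[0,\infty)$ are continuous, and
\begin{itemize}
\item[(i)] $f$ is non-increasing;
\item[(ii)] $g(t,x)+h(t,x)\le K_1(1+|x|^\beta)$ on $\RdT$, for some $K_1>0$ and $\beta\in[0,1)$;
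\item[(iii)] $|g(t,x)-g(t,y)|\le f(t)|x-y|$ for all $t\in[0,T]$ and $x,y\in\R^d$.
\end{itemize}
\end{assumption}

Assumption \ref{ass:payoff} is \cite[Ass.\ 2.2]{BDPdeg}, where (iii) is written in the equivalent form of an almost everywhere bound on the gradient of a Lipschitz function. Assumption \ref{ass:SDE} is weaker than \cite[Ass.\ 2.1]{BDPdeg}. The latter also asks that $b,\sigma$ be $C^1$, and that either each $\sigma_{ij}$ depend only on $x_i$ or $\sigma$ grow at most like $|x|^{1/2}$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:SDE} and \ref{ass:payoff} hold. Then the lower and upper values in \eqref{eq:values} coincide, and the value $v$ satisfies:
\begin{itemize}
\item[(i)] $v$ is continuous on $\RdT$;
\item[(ii)] $0\le v(t,x)\le C(1+|x|^\beta)$ on $\RdT$;
\item[(iii)] $|v(t,x)-v(t,y)|\le f(t)|x-y|$ for all $t,x,y$, so that $|\nabla v(t,x)|\le f(t)$ a.e.
\end{itemize}
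For $(t,x)\in\RdT$ and $(n,\nu)\in\cA_t$, put $\theta_*(t,x;n,\nu)\coloneqq\tau_*\wedge\sigma_*$, where $\inf\varnothing=\infty$ and
\begin{equation}\label{eq:theta}
\begin{aligned}
\tau_*&\coloneqq\inf\big\{s\in[0,T-t]:\ v(t+s,X^{[n,\nu]}_s)=g(t+s,X^{[n,\nu]}_s)\big\},\\
\sigma_*&\coloneqq\inf\big\{s\in[0,T-t]:\ v(t+s,X^{[n,\nu]}_{s-})=g(t+s,X^{[n,\nu]}_{s-})\big\}.
\end{aligned}
\end{equation}
Then $\theta_*(t,x;\cdot)$ belongs to $\cR_{t,x}$ and is optimal:
\[
v(t,x)=\inf_{(n,\nu)\in\cA_t}\cJ_{t,x}\big(n,\nu,\theta_*(t,x;n,\nu)\big).
\]
\end{theorem}

\begin{remark}
By the last identity, $\underline v$ does not change if $\cR_{t,x}$ is replaced by any class of maps $\cA_t\to\cT_t$ containing $\theta_*$. For example, one may keep only the rules that are functions of the state path. One may not keep only the constant maps, as Section \ref{sec:example} shows.
\end{remark}

It suffices to treat $r=0$. Indeed, replacing $(r,f,g,h)$ by $(0,e^{-rt}f,e^{-rt}g,e^{-rt}h)$ preserves Assumption \ref{ass:payoff}, multiplies $\cJ_{t,x}$ and both values by $e^{-rt}$, and leaves the times \eqref{eq:theta} unchanged. \emph{From now on $r=0$.}

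We shall use three textbook facts; see \cite[Secs.\ 2.5 and 2.9]{Kry} for the first two and \cite[Ch.\ IV, Sec.\ 4]{RY} for the third. The \emph{uncontrolled equation} is \eqref{eq:SDE} with $\nu=0$, and $Y^y$ denotes its solution starting from $y$.
\begin{itemize}
\item[(F1)] For an admissible control, \eqref{eq:SDE} has a unique adapted c\`adl\`ag solution, and its supremum norm is square integrable. The same holds for the uncontrolled equation started at a fixed time $a$ from $\eta\in L^2(\cF_a)$. Moreover, $\E[\sup_{s\le T}|Y^y_s-Y^{y'}_s|^2]\le C|y-y'|^2$.
\item[(F2)] Given $\cF_a$, the uncontrolled solution started at time $a$ from $\eta$ has, after a shift of time by $a$, the law of $Y^y$ with $y=\eta$.
\item[(F3)] There is $c_d>0$ such that $\E[\sup_{s\le T}|\int_0^sB_\lambda\,\ud W_\lambda|]\le c_d\,\E[(\int_0^T|B_\lambda|^2\,\ud\lambda)^{1/2}]$ for every progressively measurable $\R^{d\times d'}$-valued $B$ with square-integrable paths.
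\end{itemize}

\section{Approximating games on a time grid}\label{sec:grid}

Fix $\delta\in(0,1]$ and write $t^\delta\coloneqq(t+\delta)\wedge T$. Starting from $u^\delta(T,\cdot)=g(T,\cdot)$, we define backwards in time
\begin{align}
w^\delta(t,y)&\coloneqq\E\Big[\int_0^{t^\delta-t}h(t+s,Y^y_s)\,\ud s+u^\delta\big(t^\delta,Y^y_{t^\delta-t}\big)\Big],\label{eq:w}\\
u^\delta(t,x)&\coloneqq\max\Big\{g(t,x),\ \inf_{z\in\R^d}\big[f(t)|z|+w^\delta(t,x+z)\big]\Big\}.\label{eq:u}
\end{align}
In words, the stopper may take $g$. If she does not, the controller makes one jump $z$ and the state then runs freely for one step. At $t=T$ the two formulae are consistent with the terminal condition, by Assumption \ref{ass:payoff}(iii).

\begin{lemma}\label{lem:scheme}
The functions $u^\delta$ and $w^\delta$ are well defined, non-negative and continuous on $\RdT$, and $u^\delta(t,\cdot)$ is $f(t)$-Lipschitz. Moreover, $u^\delta\ge g$ everywhere and $u^\delta\le w^\delta$ on $\{u^\delta>g\}$.
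\end{lemma}

\begin{proof}
Let $I_k=[(T-k\delta)\vee0,T]$. Suppose that on $I_k\times\R^d$ the function $u^\delta$ is non-negative, continuous and $f(t)$-Lipschitz in space, hence of linear growth. This is true for $k=0$. If $t\in I_{k+1}$ then $t^\delta\in I_k$, so \eqref{eq:w} defines $w^\delta\ge0$ on $I_{k+1}\times\R^d$. By (F1), the random variable in \eqref{eq:w} is continuous in probability and locally bounded in $L^2$ as a function of $(t,y)$. Hence $w^\delta$ is continuous.

Comparison with $z=0$ restricts the infimum in \eqref{eq:u} to the locally bounded range $|z|\le w^\delta(t,x)/f(T)$, so the infimum is continuous in $(t,x)$. It equals $\inf_y[f(t)|y-x|+w^\delta(t,y)]$, so it is $f(t)$-Lipschitz in $x$. Taking the maximum with $g$ preserves both properties and completes the induction. The last two inequalities follow from \eqref{eq:u}, the second by taking $z=0$.
\end{proof}

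The errors of the scheme will be measured by a modulus of continuity of the payoffs.

\begin{lemma}\label{lem:modulus}
For each $\eps\in(0,1)$ there is $L_\eps\ge1$ such that, for $\varphi\in\{g,h\}$ and $(t,x),(s,y)\in\RdT$,
\begin{equation}\label{eq:modulus}
|\varphi(t,x)-\varphi(s,y)|\le\eps(1+|x|)+L_\eps\big(|t-s|+|x-y|\big).
\end{equation}
\end{lemma}

\begin{proof}
The function $\varphi/(1+|x|)$ is continuous and, since $\beta<1$, it vanishes at infinity. It is therefore uniformly within $\eps/2$ of a compactly supported Lipschitz function on $\RdT$. Multiplying the latter by $1+|x|$ gives a Lipschitz function $\varphi_\eps$ with $|\varphi-\varphi_\eps|\le\frac\eps2(1+|x|)$. Now use the triangle inequality and $|y|\le|x|+|x-y|$.
\end{proof}

We set
\[
m(\delta)\coloneqq\inf_{\eps\in(0,1)}\big(\eps+L_\eps\sqrt\delta\big),
\]
and note that $m(\delta)\to0$ as $\delta\to0$.

\section{Convergence of the approximating games}\label{sec:conv}

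Given $(t,x)\in\RdT$ and $(n,\nu)\in\cA_t$, we write $X=X^{[n,\nu]}$, $X^*=\sup_{s\in[0,T-t]}|X_s|$ and
\begin{gather*}
\Gamma_s=\int_0^sh(t+\lambda,X_\lambda)\,\ud\lambda+\int_{[0,s]}f(t+\lambda)\,\ud\nu_\lambda,\\
G_s=g(t+s,X_s)+\Gamma_s,\qquad U_s=u^\delta(t+s,X_s)+\Gamma_s.
\end{gather*}
These processes are c\`adl\`ag, and their values at $0-$ are defined by $X_{0-}=x$ and $\Gamma_{0-}=0$. We have $\cJ_{t,x}(n,\nu,\tau)=\E[G_\tau]$. Since $|X_s-X_{s-}|=\nu_s-\nu_{s-}$, Assumption \ref{ass:payoff}(iii) gives
\begin{equation}\label{eq:jumps}
G_{s-}\le G_s,\qquad s\in[0,T-t].
\end{equation}
We also attach to the control the two numbers
\[
S\coloneqq\sup_{\tau\in\cT_t}\E[G_\tau],\qquad M\coloneqq1+|x|+S.
\]
They are finite by (F1), and $\overline v(t,x)$ is the infimum of $S$ over all controls.

\subsection{Properties of the controlled process}

Let $\delta\le1$, let $\rho\le\rho'\le(\rho+\delta)\wedge T$ be stopping times, and let $A,B$ be adapted c\`adl\`ag processes. With $\kappa=1+c_d$, (F3) implies
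\begin{equation}\label{eq:davis}
\E\Big[\sup_{s\in[\rho,\rho']}\Big|\int_\rho^sA_\lambda\,\ud\lambda+\int_\rho^sB_\lambda\,\ud W_\lambda\Big|\Big]\le\kappa\sqrt\delta\ \E\Big[\sup_{s\in[\rho,\rho']}\big(|A_s|+|B_s|\big)\Big].
\end{equation}
Fix $\delta_0\in(0,1]$ with $\kappa D_1\sqrt{\delta_0}\le\frac12$. From now on $\delta\le\delta_0$. The \emph{grid times} are
\[
s_k=(k\delta)\wedge(T-t),\qquad k=0,\ldots,N,\quad\text{where } N=\lceil(T-t)/\delta\rceil,
\]
and we put $t_k=t+s_k$. For $k<N$, let $\widehat X^k$ be the uncontrolled solution started at time $s_k$ from $X_{s_k}$. By (F2) and \eqref{eq:w},
\begin{equation}\label{eq:markov}
w^\delta(t_k,X_{s_k})=\E\Big[\int_{s_k}^{s_{k+1}}h(t+s,\widehat X^k_s)\,\ud s+u^\delta\big(t_{k+1},\widehat X^k_{s_{k+1}}\big)\,\Big|\,\cF_{s_k}\Big].
\end{equation}
Part (a) of the next lemma is the one-step estimate described in the introduction.

\begin{lemma}\label{lem:process}
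The following hold for every $(t,x)\in\RdT$ and $(n,\nu)\in\cA_t$.
\begin{itemize}
\item[(a)] For each $k<N$ there is a random variable $R_k\ge0$ such that
\[
\sup_{s\in[s_k,s_{k+1}]}|X_s-\widehat X^k_s|\le\nu_{s_{k+1}}-\nu_{s_k}+R_k,\qquad\E[R_k]\le C\sqrt\delta\ \E[\nu_{s_{k+1}}-\nu_{s_k}].
\]
\item[(b)] $\E[X^*]\le C\big(1+|x|+\E[\nu_{T-t}]\big)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Subtracting the two equations gives the first inequality with
\[
R_k=\sup_{s\in[s_k,s_{k+1}]}\Big|\int_{s_k}^s\big(b(X_\lambda)-b(\widehat X^k_\lambda)\big)\,\ud\lambda+\int_{s_k}^s\big(\sigma(X_\lambda)-\sigma(\widehat X^k_\lambda)\big)\,\ud W_\lambda\Big|.
\]
By \eqref{eq:davis} and (F1), $\E[R_k]$ is finite and at most $\kappa D_1\sqrt\delta\,\E[\nu_{s_{k+1}}-\nu_{s_k}+R_k]$. Since $\kappa D_1\sqrt\delta\le\frac12$, the term in $R_k$ can be absorbed on the left.

(b) Use the grid of step $\delta_0$ and put $q_k=\E[\sup_{s\in[s_k,s_{k+1}]}|X_s|]$, which is finite by (F1). From \eqref{eq:SDE} and \eqref{eq:davis},
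\[
q_k\le\E[|X_{s_k}|]+\E[\nu_{T-t}]+\tfrac12(1+q_k).
\]
Thus $q_k\le1+2q_{k-1}+2\E[\nu_{T-t}]$, where $q_{-1}\coloneqq|x|+\E[\nu_0]$. There are at most $\lceil T/\delta_0\rceil$ steps and $\E[X^*]\le\sum_{k=-1}^{N-1}q_k$, so the claim follows.
\end{proof}

As $g,h\ge0$, we have $f(T)\E[\nu_{T-t}]\le\E[G_{T-t}]\le S$. Together with (b), this yields
\begin{equation}\label{eq:M}
\E[1+X^*+\nu_{T-t}]\le CM.
\end{equation}
For the control $(e_1,0)$, part (b) and Jensen's inequality give
\begin{equation}\label{eq:growth}
0\le\overline v(t,x)\le K_1(1+T)\big(1+\E[X^*]^\beta\big)\le C(1+|x|^\beta).
\end{equation}

\subsection{Convergence as \texorpdfstring{$\delta\to0$}{delta tends to 0}}

We prove one inequality for each player. The first says that, under any control, $U$ is almost a submartingale on the grid for as long as $u^\delta>g$.

\begin{lemma}\label{lem:stopper}
Let $t<T$, $x\in\R^d$ and $(n,\nu)\in\cA_t$. Let $\rho$ be a stopping time with values in the grid such that $u^\delta(t_k,X_{s_k})>g(t_k,X_{s_k})$ on $\{s_k<\rho\}$, for every $k$. Then
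\[
u^\delta(t,x)\le\E[U_\rho]+Cm(\delta)M.
\]
\end{lemma}

\begin{proof}
The Lipschitz property of $u^\delta$, Lemma \ref{lem:process}(a) and the monotonicity of $f$ give
\[
u^\delta\big(t_{k+1},\widehat X^k_{s_{k+1}}\big)\le u^\delta(t_{k+1},X_{s_{k+1}})+\int_{(s_k,s_{k+1}]}f(t+s)\,\ud\nu_s+f(0)R_k.
\]
On $\{s_k<\rho\}$ we have $u^\delta\le w^\delta$ at $(t_k,X_{s_k})$, by Lemma \ref{lem:scheme}. On that event, \eqref{eq:markov} therefore yields
\[
U_{s_k}\le\E\big[U_{s_{k+1}}+\xi_k\,\big|\,\cF_{s_k}\big],\qquad \xi_k\coloneqq f(0)R_k+\int_{s_k}^{s_{k+1}}\big|h(t+s,X_s)-h(t+s,\widehat X^k_s)\big|\,\ud s.
\]
Multiply by the indicator of $\{s_k<\rho\}\in\cF_{s_k}$, take expectations and sum over $k<N$. Since also $u^\delta(t,x)\le u^\delta(t,X_0)+f(t)\nu_0=U_0$, we obtain
\[
u^\delta(t,x)\le\E[U_\rho]+\sum_{k<N}\E[\xi_k].
\]
By \eqref{eq:modulus} and Lemma \ref{lem:process}(a), for every $\eps\in(0,1)$,
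\[
\sum_{k<N}\xi_k\le\eps T(1+X^*)+L_\eps\delta\,\nu_{T-t}+\big(f(0)+L_\eps\delta\big)\sum_{k<N}R_k,
\]
and $\sum_{k<N}\E[R_k]\le C\sqrt\delta\,\E[\nu_{T-t}]$. Hence \eqref{eq:M} gives $\sum_{k<N}\E[\xi_k]\le C(\eps+L_\eps\sqrt\delta)M$. It remains to take the infimum over $\eps$.
\end{proof}

The second inequality comes from letting the controller follow the recursion.

\begin{lemma}\label{lem:controller}
For $t<T$ and $x\in\R^d$, there is a control in $\cA_t$ for which
\[
S\le u^\delta(t,x)+Cm(\delta)M.
\]
\end{lemma}

\begin{proof}
Enumerate $\Q^d$. For $k<N$ and $y\in\R^d$, let $\zeta_k(y)$ be the first $z\in\Q^d$ such that
\begin{equation}\label{eq:select}
f(t_k)|z|+w^\delta(t_k,y+z)<u^\delta(t_k,y)+\delta^2.
\end{equation}
Such a $z$ exists by \eqref{eq:u} and the continuity of $w^\delta$. The map $\zeta_k$ is Borel, and it has at most linear growth because $f(T)|\zeta_k(y)|\le u^\delta(t_k,y)+1$.

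Let $X$ start from $X_{0-}=x$, jump by $z_k=\zeta_k(X_{s_k-})$ at each $s_k$ with $k<N$, and follow the uncontrolled equation otherwise. By (F1) and induction, $z_k\in L^2(\cF_{s_k})$. So $X$ is the state for an admissible control: take $\nu_s=\sum_{k<N}|z_k|1_{\{s_k\le s\}}$, with $n_{s_k}=z_k/|z_k|$ when $z_k\ne0$ and $n_s=e_1$ in all other cases. As $X=\widehat X^k$ on $[s_k,s_{k+1})$, \eqref{eq:markov} and \eqref{eq:select} give
\begin{equation}\label{eq:super}
\E\big[U_{s_{k+1}-}\,\big|\,\cF_{s_k}\big]=\Gamma_{s_k-}+f(t_k)|z_k|+w^\delta(t_k,X_{s_k})\le U_{s_k-}+\delta^2.
\end{equation}

Take any $\tau\in\cT_t$. Let $\rho$ be the first grid time strictly after $\tau$, with $\rho=T-t$ if $\tau=T-t$. This is a stopping time with $\tau\le\rho\le\tau+\delta$. By \eqref{eq:super} and optional sampling in discrete time,
\[
\E[U_{\rho-}]\le U_{0-}+N\delta^2\le u^\delta(t,x)+(T+1)\delta.
\]
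No control is exerted in $(\tau,\rho)$ or at $T-t$. Hence $\Gamma_\tau\le\Gamma_{\rho-}$ and, by \eqref{eq:davis} and \eqref{eq:M}, $\E[|X_{\rho-}-X_\tau|]\le C\sqrt\delta\,M$. Using $g\le u^\delta$ and then \eqref{eq:modulus}, we find
\[
\E[G_\tau]-\E[U_{\rho-}]\le\E\big[g(t+\tau,X_\tau)-g(t+\rho,X_{\rho-})\big]\le C\big(\eps+L_\eps\sqrt\delta\big)M.
\]
Add the last two displays and note that $\delta\le L_\eps\sqrt\delta\,M$. The claim follows on taking the supremum over $\tau$ and the infimum over $\eps$.
\end{proof}

\begin{theorem}\label{thm:conv}
Under Assumptions \ref{ass:SDE} and \ref{ass:payoff}, for all $\delta\le\delta_0$ and $(t,x)\in\RdT$,
\begin{equation}\label{eq:conv}
|u^\delta(t,x)-\overline v(t,x)|\le Cm(\delta)(1+|x|).
\end{equation}
In particular, $\overline v$ is continuous, $\overline v(t,\cdot)$ is $f(t)$-Lipschitz, $\overline v\ge g$ and $\overline v(T,\cdot)=g(T,\cdot)$.
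\end{theorem}

\begin{proof}
For $t=T$, \eqref{eq:jumps} shows that the control $(e_1,0)$ is optimal, so $\overline v(T,x)=g(T,x)=u^\delta(T,x)$. Let $t<T$ and write $\mu=Cm(\delta)$, with $C$ the larger of the constants in Lemmas \ref{lem:stopper} and \ref{lem:controller}. We omit the argument $(t,x)$.

For an arbitrary control, let $\rho$ be the first $s_k$ with $u^\delta(t_k,X_{s_k})=g(t_k,X_{s_k})$, an equality that always holds for $k=N$. Then $U_\rho=G_\rho$, so Lemma \ref{lem:stopper} gives $u^\delta\le S+\mu(1+|x|+S)$. Taking the infimum over controls,
\[
u^\delta-\overline v\le\mu(1+|x|+\overline v).
\]
For the control of Lemma \ref{lem:controller} we have $(1-\mu)S\le u^\delta+\mu(1+|x|)$. If $\mu\le1$, we may replace $S$ by $\overline v\le S$ and obtain
\[
\overline v-u^\delta\le\mu(1+|x|+\overline v).
\]
If $\mu>1$, this holds because $u^\delta\ge0$. Now \eqref{eq:growth} gives \eqref{eq:conv}. The convergence $u^\delta\to\overline v$ is thus locally uniform, and $\overline v$ inherits the remaining properties from $u^\delta$.
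\end{proof}

\subsection{Optimality of \texorpdfstring{$\theta_*$}{theta*}}

Here $\theta_*$ is defined as in Theorem \ref{thm:main}, with $\overline v$ in place of $v$.

\begin{theorem}\label{thm:opt}
Under Assumptions \ref{ass:SDE} and \ref{ass:payoff}, for every $(t,x)\in\RdT$ the map $\theta_*(t,x;\cdot)$ is a stopping rule, and
\[
\overline v(t,x)\le\cJ_{t,x}\big(n,\nu,\theta_*(t,x;n,\nu)\big)\qquad\text{for all }(n,\nu)\in\cA_t.
\]
\end{theorem}

\begin{proof}
If $\overline v(t,x)=g(t,x)$, then $\theta_*=\sigma_*=0$ for every control, and $\overline v(t,x)=G_{0-}\le\E[G_0]$ by \eqref{eq:jumps}. Suppose then that $\overline v(t,x)>g(t,x)$, so that $t<T$. Fix a control and set
\[
Z_s=(\overline v-g)(t+s,X_s),\qquad\theta_\eps=\inf\big\{s\in[0,T-t]:\ Z_s<\eps(1+|X_s|)\big\},\quad\eps>0.
\]
By Theorem \ref{thm:conv}, $Z$ is non-negative and c\`adl\`ag, with $Z_{T-t}=0$. Thus $\theta_\eps\in\cT_t$, and $Z_{\theta_\eps}\le\eps(1+X^*)$ by right-continuity. Both $G$ and $Z$ are bounded by the integrable variable $C(1+X^*+\nu_{T-t})$, which justifies the limits of expectations below.

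We first let $\delta\to0$ with $\eps$ fixed. For small $\delta$, \eqref{eq:conv} shows that $u^\delta(t+s,X_s)>g(t+s,X_s)$ whenever $s<\theta_\eps$. So Lemma \ref{lem:stopper} applies to the first grid time $\rho_\delta\ge\theta_\eps$. Combined with \eqref{eq:conv} and \eqref{eq:M}, it gives
\[
\overline v(t,x)\le\E[G_{\rho_\delta}+Z_{\rho_\delta}]+Cm(\delta)M.
\]
Since $\theta_\eps\le\rho_\delta\le\theta_\eps+\delta$ and the paths are right-continuous, in the limit we obtain
\begin{equation}\label{eq:epsopt}
\overline v(t,x)\le\E[G_{\theta_\eps}+Z_{\theta_\eps}]\le\E[G_{\theta_\eps}]+\eps\,\E[1+X^*].
\end{equation}

Next we let $\eps\downarrow0$. If $Z_s=0$, then $\theta_\eps\le s$. If $Z_{s-}=0$, then $s>0$ because $Z_{0-}>0$, and $Z<\eps$ just before $s$, so again $\theta_\eps\le s$. Hence $\theta_\eps$ increases to a stopping time $\theta\le\theta_*$. On each path, either $\theta_\eps=\theta$ for all small $\eps$, or $\theta_\eps<\theta$ for all $\eps$. Accordingly,
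\[
(G_{\theta_\eps},Z_{\theta_\eps})\to(G_\theta,Z_\theta)\qquad\text{or}\qquad(G_{\theta_\eps},Z_{\theta_\eps})\to(G_{\theta-},Z_{\theta-}).
\]
As $Z_{\theta_\eps}\to0$, we get $Z_\theta\wedge Z_{\theta-}=0$, and so $\theta_*=\theta\in\cT_t$. In both cases $\lim_{\eps\downarrow0}G_{\theta_\eps}\le G_{\theta_*}$, by \eqref{eq:jumps}. Thus \eqref{eq:epsopt} yields $\overline v(t,x)\le\E[G_{\theta_*}]$.

Finally, since $Z_{\theta_*}\wedge Z_{\theta_*-}=0$, we have $\theta_*\le s$ if and only if $Z_\lambda\wedge Z_{\lambda-}=0$ for some $\lambda\in[0,s]$. This condition involves only the path of $X$ on $[0,s]$, so $\theta_*$ is a stopping rule.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
By Theorem \ref{thm:opt} and \eqref{eq:values},
\[
\overline v(t,x)\le\inf_{(n,\nu)\in\cA_t}\cJ_{t,x}\big(n,\nu,\theta_*(t,x;n,\nu)\big)\le\underline v(t,x)\le\overline v(t,x).
\]
So the value exists and $\theta_*$ is optimal. Theorem \ref{thm:conv} gives (i) and (iii), and \eqref{eq:growth} is (ii).
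\end{proof}

\section{Stopping times chosen independently of the control}\label{sec:example}

We now show that $\cR_{t,x}$ cannot be replaced by $\cT_t$ in \eqref{eq:values}. In the example, the running payoff drives the controller away from the origin. The stopper should stop early if the state has moved to the right, and late if it has moved to the left. A stopping time chosen in advance cannot do both.

Take $d=d'=1$, $T=2$, $r=0$, $b=\sigma=0$ and $f=1$. With $x^\pm=(\pm x)\vee0$, $\psi(x)=|x|\wedge1$ and $p(t)=(t-1)^+$, let
\[
g(t,x)=\big(1-p(t)\big)\psi(x^+)+p(t)\psi(x^-),\qquad h(t,x)=2-2\psi(x).
\]
Both functions are continuous, non-negative and bounded, and $g(t,\cdot)$ is $1$-Lipschitz. Hence Assumptions \ref{ass:SDE} and \ref{ass:payoff} hold, and so do all the hypotheses of \cite[Thm.\ 2.3]{BDPdeg}.

\begin{proposition}\label{prop:example}
For these data, and for any filtration as in Section \ref{sec:setting},
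\[
\sup_{\tau\in\cT_0}\ \inf_{(n,\nu)\in\cA_0}\cJ_{0,0}(n,\nu,\tau)\le\tfrac32<2\le\overline v(0,0).
\]
\end{proposition}

\begin{proof}
Fix $\tau\in\cT_0$. Consider the two controls that move the state to $1$ and to $-1$, respectively, at time zero and do nothing afterwards. Their expected payoffs are $2-\E[p(\tau)]$ and $1+\E[p(\tau)]$. These add up to $3$, so one of them is at most $\frac32$.

Now fix any control. Let $\tau=1$ on $\{X_1\ge0\}$ and $\tau=2$ on $\{X_1<0\}$. Since $b=\sigma=0$, the process $\varphi(X_s)+\nu_s$ is non-decreasing for every $1$-Lipschitz function $\varphi$. On $\{X_1\ge0\}$ we have $g(1,X_1)=\psi(X_1)$. On $\{X_1<0\}$ we have $g(2,X_2)+\nu_2\ge g(2,X_1)+\nu_1=\psi(X_1)+\nu_1$. In both cases, for all $s\in[0,1]$,
\[
g(\tau,X_\tau)+\nu_\tau\ge\psi(X_1)+\nu_1\ge\psi(X_s)+\nu_s\ge2\psi(X_s)=2-h(s,X_s),
\]
where we used $\nu_s\ge|X_s|$. Integrating over $s\in[0,1]$ and recalling that $\tau\ge1$ and $h\ge0$, we get $\cJ_{0,0}(n,\nu,\tau)\ge2$. Hence $\overline v(0,0)\ge2$.
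\end{proof}

\end{document}
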